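# Exact breakdown points of Cauchy-type regression-scale estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explosion and implosion breakdown points of the simultaneous Cauchy M-estimator of regression and scale are determined exactly under outliers in the responses. The formulas hold for every design of full rank, every sample, and every tuning constant for which the scale estimate is not identically zero. They replace the lower bounds of Mizera and Müller (2002), and extend to all smooth losses whose scale score is positive and tends to one. For vector responses with a scatter matrix, the breakdown point is determined exactly for almost every sample, and to within one observation for every sample with a nonsingular scatter estimate.

**Key Words.** Breakdown point, explosion, implosion, Cauchy and Student likelihood, fixed design, multivariate regression.

## 1. Introduction

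We work in the linear model
$$y=X\beta+\epsilon ,$$
where $y\in\mathbb R^N$ holds the responses, $\beta\in\mathbb R^p$ is unknown, the errors have an unknown scale $\sigma$, and the design $X=(x_1,\dots,x_N)^\top$ is a fixed matrix of rank $p\ge1$.

With a fixed design, the breakdown point is the smallest fraction of responses whose replacement can ruin an estimator (He et al. 1990, Ellis and Morgenthaler 1992). Put
$$\mathcal N(X):=\max_{\beta\ne0}\#\{n:x_n^\top\beta=0\},\qquad \mathcal N(y,X):=\max_\beta\#\{n:y_n=x_n^\top\beta\}.$$
By Müller (1995), no regression equivariant estimator has a breakdown point above
$$\frac1N\left\lceil\frac{N-\mathcal N(X)}2\right\rceil .\tag{1.1}$$
Mizera and Müller (1999) showed that the Cauchy estimator reaches (1.1) when the scale is known. For unknown scale, Mizera and Müller (2002) considered the global maximizer of a Cauchy likelihood with tuning constant $K=2\kappa$, where $K=N$ gives maximum likelihood. For its explosion and implosion breakdown points they proved
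$$N\epsilon^\infty\ge\min\{\kappa,\ N-\kappa-\mathcal N(X)\},\qquad N\epsilon^0\ge N-\kappa-\max\{\mathcal N(y,X),\mathcal N(X)\}.\tag{1.2}$$
The first bound is sharp for $K=N-\mathcal N(X)$. For maximum likelihood, however, both bounds are void once $\mathcal N(X)\ge N/2$, as in every one-way layout with two or more groups.

He et al. (2000) obtained high breakdown points under outlying regressors by applying a $t$-type likelihood to weighted residuals. Exact values are known in models without regressors: see Tyler (1986) for scatter about a known center, and Dümbgen and Tyler (2005) for the $t$-functionals of location and scatter. Miao et al. (2026) embedded the Cauchy loss in a family of logarithms of polynomials. They found the threshold for scale explosion with $\beta$ held fixed, and left the joint breakdown point open.

We close the gap in (1.2) for a class of losses containing that family. For $0<\kappa<N-p$ and $y$ outside the column space of $X$, we prove
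$$N\epsilon^\infty=\left\lceil\min\left\{\kappa,\ \frac{N-\mathcal N(X)}2,\ \big(N-\kappa-\mathcal N_0(y,X)\big)^+\right\}\right\rceil,\qquad N\epsilon^0=\left\lceil\big(N-\kappa-\mathcal N(y,X)\big)^+\right\rceil.\tag{1.3}$$
Here $\mathcal N_0(y,X)$ is the largest number of observations that can be fitted exactly while their design points fail to span $\mathbb R^p$. It equals $p-1$ for almost every $y$, however large $\mathcal N(X)$ is. We also treat vector responses. There a further mechanism of breakdown appears, which combines explosion in one direction of the response space with implosion in others.

Section 2 introduces the estimators and proves a growth inequality for their objective function, from which existence follows. Section 3 derives the breakdown points, first for one response and then for several. Section 4 concludes.

## 2. Cauchy-type regression-scale estimators

We allow $q\ge1$ responses per observation and write $Y=(y_1,\dots,y_N)^\top\in\mathbb R^{N\times q}$. Let $\Theta$ be the set of pairs $\theta=(B,\Sigma)$, with $B\in\mathbb R^{p\times q}$ and $\Sigma$ a positive definite $q\times q$ matrix. Norms are Euclidean for vectors and spectral for matrices. For $K=2\kappa>0$, let
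$$D_K(\theta,Y,X):=\sum_{n=1}^N\varphi(\|z_n\|)+\kappa\log\det\Sigma,\qquad z_n:=\Sigma^{-1/2}(y_n-B^\top x_n).$$
For $q=1$ we write $y,\beta,\sigma^2$ in place of $Y,B,\Sigma$.

Throughout, the loss $\varphi$ is continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. Its scale score $\chi(u):=u\varphi'(u)/2$, with $\chi(0):=0$, is assumed to satisfy
$$\chi(u)>0\ \text{ for }u>0,\qquad \chi(u)\to1\ \text{ as }u\to\infty.\tag{2.1}$$
The Cauchy loss is $\varphi(u)=\log(1+u^2)$. With $\kappa=N/(\nu+q)$ it gives the $t_\nu$ likelihood, up to a constant factor in $\Sigma$. The losses $k^{-1}\log\sum_{i=0}^k u^{2i}/i!$ of Miao et al. (2026) also satisfy (2.1), and their two calibrations are $K=N/k$ and $K=N$.

For $I\subset\{1,\dots,N\}$, let $X_I,Y_I$ consist of the rows indexed by $I$, and put
$$f(I):=q+\operatorname{rank}X_I-\operatorname{rank}(X_I,Y_I),\qquad f(\emptyset):=q .$$
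This is the dimension of the space of those $a\in\mathbb R^q$ for which $Y_Ia$ lies in the column space of $X_I$. Thus $f(I)\ge j$ if and only if there are a matrix $B_0$ and an orthogonal projector $\Pi$ of rank $j$ with
$$\Pi(y_n-B_0^\top x_n)=0\qquad\text{for all }n\in I.\tag{2.2}$$
Define
$$\mathcal E_j:=\max\{\#I:f(I)\ge j\},\qquad \mathcal F_j:=\max\{\#I:f(I)\ge j,\ \operatorname{rank}X_I<p\}.$$
Then $\mathcal F_0=\mathcal N(X)$. For $q=1$ we have $\mathcal E_1=\mathcal N(y,X)$ and $\mathcal F_1=\mathcal N_0(y,X)$. We abbreviate $d:=N-\mathcal N(X)\ge1$.

Call $Y$ *regular* if $\mathcal E_j<N-j\kappa$ for $j=1,\dots,q$. This is a regression analogue of the subspace conditions for scatter estimation (Tyler 1986, Kent and Tyler 1991). Since $\mathcal F_j\le\mathcal E_j$, regularity implies that the number
$$m:=\min\left\{\kappa,\ \min_{1\le j\le q}(N-\mathcal E_j-j\kappa),\ \min_{0\le j<q}\frac{N-\mathcal F_j-j\kappa}2\right\}\tag{2.3}$$
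is positive. Let $\mathcal B(Y,M)$ be the set of samples $\overline Y$ that differ from $Y$ in at most $M$ rows.

To measure the size of $\theta$, let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of $\Sigma$, and put
$$P:=\sum_i\log^+\lambda_i^{-1/2},\quad Q:=\sum_i\log^+\lambda_i^{1/2},\quad L:=\tfrac12\log(1+\|B\|^2),\quad \rho(\theta):=P+Q+L .$$
A subset of $\Theta$ lies in a compact subset of $\Theta$ exactly when $\rho$ is bounded on it. Below, $c$ denotes finite constants that may change from line to line, but depend neither on $\theta$ nor on the contaminated sample.

Let $\ell(z):=\log(1+\|z\|)$, and let $z_n$ be computed from an arbitrary sample $\overline Y$. The inequalities $\|\overline y_n\|\le e^Q\|z_n\|+e^L\|x_n\|$ and $\|z_n\|\le e^P(\|\overline y_n\|+e^L\|x_n\|)$ give
$$-\max\{Q,L\}-\ell(x_n)\ \le\ \ell(z_n)-\ell(\overline y_n)\ \le\ P+L+\ell(x_n).\tag{2.4}$$
As in Mizera and Müller (2002), we compare $\theta$ with $\theta_0:=(0,\mathrm{Id})$. Set
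$$\Delta(\theta,\overline Y):=\tfrac12\big[D_K(\theta,\overline Y,X)-D_K(\theta_0,\overline Y,X)\big],\qquad 
\Delta_0(\theta,\overline Y):=\sum_{n=1}^N\big[\ell(z_n)-\ell(\overline y_n)\big]+\kappa(Q-P).$$
The function $h(s):=\varphi(e^s-1)/2-s$ is continuous on $[0,\infty)$, and $h'(s)\to0$ as $s\to\infty$ by (2.1). Hence $|h(s)-h(s')|\le\eta|s-s'|+c_\eta$ for every $\eta>0$. Together with (2.4), this shows that for every $\eta>0$, with another constant $c_\eta$,
$$|\Delta(\theta,\overline Y)-\Delta_0(\theta,\overline Y)|\le\eta\,\rho(\theta)+c_\eta\qquad\text{for all }\theta,\overline Y.\tag{2.5}$$
By (2.4) and (2.5), $\Delta$ is bounded on compact subsets of $\Theta$, uniformly in $\overline Y$.

The next proof bounds determinants along a chain of subspaces. This idea is familiar from existence proofs for scatter estimators (Kent and Tyler 1991) and from the Brascamp–Lieb inequalities (Bennett et al. 2008). We apply it to two determinants, one controlling $\Sigma$ and the other $B$.

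**Proposition 1** (Uniform growth). *Let $Y$ be regular and let $M$ be an integer with $0\le M<m$. Then every $\overline Y\in\mathcal B(Y,M)$ is regular, and*
$$\Delta(\theta,\overline Y)\ge\frac{m-M}{4q}\,\rho(\theta)-c\qquad\text{for all }\theta\in\Theta,\ \overline Y\in\mathcal B(Y,M).$$

**Proof.** By (2.2), replacing $M$ rows raises $\mathcal E_j$ by at most $M$. Since $M<N-\mathcal E_j-j\kappa$, the sample $\overline Y$ is regular.

Fix $\theta$, $\overline Y$, and a set $U$ of $N-M$ indices with $\overline y_n=y_n$. Let $\delta:=m-M$. For $t\ge0$ put
$$I_t:=\{n\in U:\ell(z_n)\le t\},\qquad j_t:=f(I_t).$$
Let $i_t:=1$ if $\operatorname{rank}X_{I_t}<p$ and $j_t<q$, and $i_t:=0$ otherwise. Note that $j_t+i_t\le q$. Define
$$J:=\int_0^\infty j_t\,dt,\qquad R:=\int_0^\infty i_t\,dt .$$

*Step 1: the untouched observations.* If $i_t=1$, then $\#I_t\le\mathcal F_{j_t}\le N-j_t\kappa-2m$. If $i_t=0$ and $j_t\ge1$, then $\#I_t\le\mathcal E_{j_t}\le N-j_t\kappa-m$. In both cases, and trivially when $i_t=j_t=0$,
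$$N-M-\#I_t\ \ge\ \kappa j_t+Mi_t+\frac\delta q(j_t+i_t).$$
The left side counts the $n\in U$ with $\ell(z_n)>t$. Integrating over $t$ shows that $J$ and $R$ are finite and
$$\sum_{n\in U}\ell(z_n)\ \ge\ \kappa J+MR+\frac\delta q(J+R).\tag{2.6}$$

*Step 2: two determinants.* Define the linear map $G:\mathbb R^p\times\mathbb R^q\to\mathbb R^q$ by $G(x,y):=\Sigma^{-1/2}(y-B^\top x)$. Let $V_t$ be the span of the points $(x_n,y_n)$, $n\in I_t$. There are only finitely many index sets, so there is $c_0\ge1$, depending only on $(Y,X)$, such that each unit vector of $V_t$ is a linear combination of these points with coefficients of absolute sum at most $c_0$. Consequently
$$\|Gv\|\le c_0e^t\|v\|\qquad\text{for all }v\in V_t .$$
Let $W$ be a subspace containing $W_0:=\{0\}\times\mathbb R^q$, and let $s_1,\dots,s_q$ be the nonzero singular values of $G$ restricted to $W$. By the Courant–Fischer theorem, at most $\dim W-\dim(W\cap V_t)$ of them exceed $c_0e^t$. Integrating this count gives, with $c_1:=q\log c_0$,
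$$\sum_{k=1}^q\log^+s_k\ \le\ \int_0^\infty\min\{q,\ \dim W-\dim(W\cap V_t)\}\,dt+c_1 .\tag{2.7}$$

First take $W=W_0$. The singular values are $\lambda_k^{-1/2}$, and
$$\dim(W_0\cap V_t)=\operatorname{rank}(X_{I_t},Y_{I_t})-\operatorname{rank}X_{I_t}=q-j_t .$$
Therefore
$$P\le J+c_1 .\tag{2.8}$$

Next choose a unit vector $b\in\mathbb R^p$ with $\|B^\top b\|=\|B\|$, and take $W=(\mathbb Rb)\times\mathbb R^q$. The codimension of $W\cap V_t$ in $W$ is at most $j_t+1$. If $\operatorname{rank}X_{I_t}=p$, then $V_t$ contains a vector with first component $b$, and the codimension is $j_t$. So the integrand in (2.7) is at most $j_t+i_t$.

In an orthonormal basis of $W$, the map $G$ has the matrix $\Sigma^{-1/2}(-B^\top b,\ \mathrm{Id})$. Hence $\prod_ks_k^2=(1+\|B\|^2)/\det\Sigma$, and (2.7) yields
$$P-Q+L\le J+R+c_1 .\tag{2.9}$$

*Step 3: the outliers.* Put $S:=J+c_1-P+Q$. By (2.8) and (2.9), $0\le Q\le S$ and $L\le S+R$. By (2.4), each of the $M$ indices outside $U$ therefore contributes at least $-(S+R)-c$ to $\Delta_0$. Using (2.6), we obtain
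$$\begin{aligned}\Delta_0(\theta,\overline Y)&\ge\kappa J+MR+\frac\delta q(J+R)-M(S+R)+\kappa(Q-P)-c\\&=(\kappa-M)S+\frac\delta q(J+R)-\kappa c_1-c .\end{aligned}$$
Since $\kappa-M\ge\delta$ and $\rho(\theta)\le J+2S+R+c_1$, it follows that $\Delta_0\ge\delta\rho(\theta)/(2q)-c$. Now apply (2.5) with $\eta=\delta/(4q)$. □

**Theorem 2** (Existence). *If $Y$ is regular, then the minimizers of $D_K(\cdot,Y,X)$ form a nonempty compact subset of $\Theta$. Each satisfies*
$$\sum_{n:\,z_n\ne0}\chi(\|z_n\|)\frac{z_nz_n^\top}{\|z_n\|^2}=\kappa\,\mathrm{Id}.\tag{2.10}$$

**Proof.** The first assertion follows from continuity and Proposition 1 with $M=0$. For the second, replace $\Sigma^{-1}$ by $\Sigma^{-1/2}(\mathrm{Id}+sH)\Sigma^{-1/2}$, where $H$ is any symmetric matrix, and differentiate at $s=0$. □

For $q=1$, this removes the assumption $\mathcal N(X)<N-\kappa$ from the existence theorem of Mizera and Müller (2002).

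If $\mathcal E_j>N-j\kappa$ for some $j\ge1$, then $D_K$ is unbounded below. Indeed, take $B_0,\Pi$ from (2.2) for a set attaining $\mathcal E_j$, and let $\Sigma^{-1/2}=k\Pi+\mathrm{Id}-\Pi$ with $k\to\infty$. Then $\Delta_0\le(N-\mathcal E_j-j\kappa)\log k+O(1)$, and (2.5) applies. Following Mizera and Müller (2002), we treat the boundary case $\mathcal E_j=N-j\kappa$ as an exact fit too.

**Definition 1.** If $Y$ is regular, the *Cauchy-type estimates with tuning constant $K$* are the global minimizers of $D_K(\cdot,Y,X)$. Otherwise the scatter estimate is declared singular. For $q=1$, the estimates are then all pairs $(\beta,\sigma)=(\beta,0)$ with $\#\{n:y_n=x_n^\top\beta\}\ge N-\kappa$.

For $q=1$ and the Cauchy loss, this is precisely the estimator to which (1.2) refers.

## 3. Breakdown points

When an estimate is not unique, all its values are taken into account.

**Definition 2** (Breakdown point). We say that $M$ replacements cause *breakdown* if $\mathcal B(Y,M)$ contains a sample that is not regular, or if no compact subset of $\Theta$ contains all estimates from $\mathcal B(Y,M)$. The breakdown point $\epsilon^*$ is the least such $M$, divided by $N$.

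For $q=1$, $N\epsilon^\infty$ is the least $M$ for which the estimates $(\beta,\sigma)$ from $\mathcal B(y,M)$ are unbounded, and $N\epsilon^0$ is the least $M$ for which their scales have infimum zero. Thus $\epsilon^*=\min\{\epsilon^\infty,\epsilon^0\}$.

We begin with $q=1$. Choose $c_K>0$ such that $\chi(u)>\kappa/(\lfloor\kappa\rfloor+1)$ for $u>c_K$. Every estimate $(\beta,\sigma)$ from any sample $\overline y$ satisfies
$$\#\{n:|\overline y_n-x_n^\top\beta|>c_K\sigma\}\le\kappa .\tag{3.1}$$
This follows from (2.10) if $\sigma>0$, and from Definition 1 if $\sigma=0$. In the next two propositions, $(\beta_k,\sigma_k)$ is an estimate from a sample $y^k\in\mathcal B(y,M)$.

**Proposition 3** (Vanishing scale). *Let $q=1$. If $\sigma_k\to0$, then $M\ge N-\kappa-\mathcal N(y,X)$. If in addition $\|\beta_k\|\to\infty$, then $M\ge N-\kappa-\mathcal N_0(y,X)$.*

**Proof.** Along a subsequence, the set $I=\{n:y_n^k=y_n,\ |y_n-x_n^\top\beta_k|\le c_K\sigma_k\}$ is constant. By (3.1), $\#I\ge N-\kappa-M$. Since $X_I\beta_k\to y_I$ and column spaces are closed, $y_I$ can be fitted exactly. Hence $\#I\le\mathcal N(y,X)$. If $\|\beta_k\|\to\infty$, then $X_I$ cannot have rank $p$, so $\#I\le\mathcal N_0(y,X)$. □

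**Proposition 4** (Scale bounded away from zero). *Let $q=1$. If $\inf_k\sigma_k>0$ and $\|\beta_k\|+\sigma_k\to\infty$, then $M\ge\min\{\kappa,d/2\}$.*

**Proof.** Suppose that $M<\kappa$ and $2M<d$. The $d$-th largest of the numbers $|x_n^\top b|$ is a positive continuous function of the unit vector $b$, so it is bounded below by some $c_2>0$.

Evaluate $P,Q,L,z_n$ at $\theta_k=(\beta_k,\sigma_k^2)$. At least $d-M$ untouched observations satisfy
$$c_2\|\beta_k\|\le|x_n^\top\beta_k|\le|y_n|+e^Q|z_n| ,$$
and hence $\ell(z_n)\ge(L-Q)^+-c$. By assumption $P$ is bounded. Using (2.4) for the replaced observations, we get
$$\begin{aligned}\Delta_0(\theta_k,y^k)&\ge(d-M)(L-Q)^+-M\max\{Q,L\}+\kappa Q-c\\&=(d-2M)(L-Q)^++(\kappa-M)Q-c .\end{aligned}$$
Also $\rho(\theta_k)\le(L-Q)^++2Q+c$. By (2.5), there is thus $\gamma>0$ with $\Delta(\theta_k,y^k)\ge\gamma\rho(\theta_k)-c\to\infty$. But $\theta_k$ is a global minimizer, so $\Delta(\theta_k,y^k)\le0$, a contradiction. □

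If $\kappa\ge N-p$, no sample is regular and the scale estimate is identically zero. The following theorem covers all other tuning constants.

**Theorem 5** (Explosion and implosion breakdown points). *Let $q=1$ and $0<\kappa<N-p$. For every $y$ outside the column space of $X$,*
$$N\epsilon^\infty=\left\lceil\min\left\{\kappa,\ \frac{N-\mathcal N(X)}2,\ \big(N-\kappa-\mathcal N_0(y,X)\big)^+\right\}\right\rceil,\qquad N\epsilon^0=\left\lceil\big(N-\kappa-\mathcal N(y,X)\big)^+\right\rceil.$$
*For $y$ in the column space, the same holds with the first entry of the minimum replaced by $\lfloor\kappa\rfloor+1$.*

**Proof.** An exploding sequence of estimates has a subsequence along which the scale either tends to zero or stays away from zero. So the lower bounds follow from Propositions 3 and 4. For the modified entry, note that if $y$ is in the column space and $M\le\kappa$, then all scale estimates from $\mathcal B(y,M)$ vanish, and Proposition 3 applies to every exploding sequence.

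The upper bounds come from three constructions, in which $k\to\infty$.

*(a) Distant outliers.* Set $\lfloor\kappa\rfloor+1$ responses equal to $k$. By (3.1), the estimates cannot stay bounded. This settles the first entry, unless $\kappa$ is an integer and $y$ is outside the column space.

In that case $N-\kappa\ge p+1$, so there is a set $U$ of $N-\kappa$ indices with $\operatorname{rank}(X_U,y_U)=p+1$. Set the other $\kappa$ responses equal to $k$, and suppose that the estimates $(\beta_k,\sigma_k)$ stay bounded. The residuals outside $U$ then diverge. Since $y_U$ has no exact fit, $\sigma_k>0$ for large $k$.

In (2.10), the terms outside $U$ have a sum tending to $\kappa$, so those in $U$ tend to zero. By (2.1) and continuity, $z_n\to0$ for $n\in U$. As $\sigma_k$ is bounded, $X_U\beta_k\to y_U$, contradicting the choice of $U$.

*(b) Equivariance* (Müller 1995). Choose $b$ with $x_n^\top b\ne0$ for exactly $d$ indices, and split these into two sets of size at most $\lceil d/2\rceil$. Obtain $y^k$ by adding $kx_n^\top b$ to $y_n$ on the first set. Both $y^k$ and $y^k-kXb$ belong to $\mathcal B(y,\lceil d/2\rceil)$. Their sets of regression estimates differ by the translation $kb$, so explosion occurs.

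*(c) Exact fits.* Let $I$ attain $\mathcal N_0(y,X)$, with $y_I=X_I\beta_0$ and $X_Ib=0$ for some $b\ne0$. Replace $\lceil(N-\kappa-\#I)^+\rceil$ responses outside $I$ by $x_n^\top(\beta_0+kb)$. Then $(\beta_0+kb,0)$ is an estimate, and explosion occurs. The same construction, with $I$ attaining $\mathcal N(y,X)$ and $b=0$, gives implosion. □

For almost every $y$, a set $I$ can be fitted exactly only if the rows of $X_I$ are linearly independent. Then $\mathcal N(y,X)=p$ and $\mathcal N_0(y,X)=p-1$. For such $y$, and $\kappa<N-p$, Theorem 5 has three consequences.

First, $\epsilon^\infty$ attains (1.1) throughout the range
$$N-\mathcal N(X)\le K\le N+\mathcal N(X)-2p+2 .$$
The tuning recommended by Mizera and Müller (2002) is the left endpoint.

Second, consider maximum likelihood, $K=N$, in a one-way layout with $p\ge2$ groups of size $g\ge4$. The bounds (1.2) are not positive. The exact values are $N\epsilon^*=N\epsilon^\infty=\lceil g/2\rceil$, which attains (1.1), and $N\epsilon^0=\lceil N/2\rceil-p$.

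Third, the choice $K=N-p$, which does not require computing $\mathcal N(X)$, gives
$$N\epsilon^*=\left\lceil\frac{N-\max\{\mathcal N(X),p\}}2\right\rceil .$$
For every design, this is the highest value possible for a regression and scale equivariant estimator of $(\beta,\sigma)$. In view of (1.1), only the bound $\lceil(N-p)/2\rceil$ needs a reason, and the argument is standard (cf. Davies and Gather 2005, Müller 2013). Subtract an exact fit of $p$ observations and multiply $\lceil(N-p)/2\rceil$ of the other responses by $k$. The resulting sample $y^k$ and the sample $y^k/k$ each need at most $\lceil(N-p)/2\rceil$ replacements, and their scale estimates differ by the factor $k$.

We now return to general $q$. The terms of (2.3) involving $\mathcal F_j$ with $1\le j<q$ have no counterpart for one response. We call them *mixed terms*.

**Proposition 6** (Explosion and implosion in different directions). *Let $1\le j<q$. If $M\le d$ and $2M>N-\mathcal F_j-j\kappa$, then $M$ replacements cause breakdown.*

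**Proof.** Let $I$ attain $\mathcal F_j$. Take $B_0,\Pi$ as in (2.2), a vector $b\ne0$ with $X_Ib=0$, and a unit vector $a\in\mathbb R^q$ with $\Pi a=0$. Define $\theta_k=(B_k,\Sigma_k)$ by
$$B_k:=B_0+kba^\top,\qquad \Sigma_k^{-1/2}:=k\Pi+\mathrm{Id}-\Pi .$$
Since $M\le d$, we can choose $M$ indices with $x_n^\top b\ne0$. They lie outside $I$. Obtain $Y^k$ by replacing their responses by $B_k^\top x_n$.

For the replaced observations, $z_n=0$ at $\theta_k$ and $\ell(y_n^k)=\log k+O(1)$. For the others,
$$z_n=(k\Pi+\mathrm{Id}-\Pi)(y_n-B_0^\top x_n)-k(x_n^\top b)a .$$
This is independent of $k$ for $n\in I$, and is $O(k)$ for the remaining $N-\mathcal F_j-M$ indices. Since $Q-P=-j\log k$,
$$\Delta_0(\theta_k,Y^k)\le(N-\mathcal F_j-2M-j\kappa)\log k+O(1).$$
As $\rho(\theta_k)=O(\log k)$, inequality (2.5) gives $\Delta(\theta_k,Y^k)\to-\infty$. But $\Delta$ is bounded on compact sets, uniformly in the sample. So no compact set contains a minimizer for every $k$. □

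**Theorem 7** (Breakdown point). *Let $q\ge1$, and let $m$ be given by (2.3).*

*(i) For every regular $Y$,*
$$\lceil m\rceil\le N\epsilon^*\le\lfloor m\rfloor+1 .$$
*Moreover $N\epsilon^*=\lceil m\rceil$, except possibly when $m$ is an integer attained in (2.3) only by mixed terms. This exception cannot occur if $\mathcal N(X)\le p$.*

*(ii) If $N\ge p+q$ and $0<\kappa<(N-p)/q$, then almost every $Y$ is regular and has*
$$N\epsilon^*=\left\lceil\min\left\{\kappa,\ \frac{N-\mathcal N(X)}2,\ N-p-q\kappa\right\}\right\rceil .$$

The conditions in (ii) lose nothing. If $N<p+q$, then $\mathcal E_1=N$, and always $\mathcal E_q\ge p$. So no sample is regular when they fail.

**Proof.** (i) Let $M<m$. By Proposition 1, all samples in $\mathcal B(Y,M)$ are regular. Their estimates satisfy $\Delta\le0$, so $\rho$ is bounded on them. This proves the lower bound. For the upper bounds we go through the terms of (2.3).

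*The term $\kappa$.* The argument follows Tyler (1986). Replace $M=\lceil\kappa\rceil$ responses by $ka$, with $a\ne0$, and suppose that there is no breakdown. Along a subsequence, the estimates converge to some $(B,\Sigma)\in\Theta$. Put $v:=\Sigma^{-1/2}a/\|\Sigma^{-1/2}a\|$, and multiply (2.10) by $v^\top$ on the left and by $v$ on the right.

Each replaced observation contributes a term tending to one, and all other terms are nonnegative. Hence $M=\kappa$ and the other terms tend to zero. Since $\chi>0$ on $(0,\infty)$, this forces $v^\top\Sigma^{-1/2}(y_n-B^\top x_n)=0$ for all $N-\kappa$ untouched observations. Thus $\mathcal E_1\ge N-\kappa$, contradicting regularity.

*The terms with $\mathcal E_j$.* Let $I$ attain $\mathcal E_j$, and take $B_0$ from (2.2). Replacing $\lceil N-\mathcal E_j-j\kappa\rceil$ responses outside $I$ by $B_0^\top x_n$ produces a sample that is not regular.

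*The term with $\mathcal F_0$.* Construction (b) in the proof of Theorem 5, with $ba^\top$ in place of $b$, gives breakdown with $\lceil d/2\rceil$ replacements.

*The mixed terms.* If one of these equals $m$, apply Proposition 6 with $M=\lfloor m\rfloor+1$. This is allowed because $M\le\lfloor d/2\rfloor+1\le d$.

Finally, suppose that $\mathcal F_j\le\mathcal E_{j+1}$ for $1\le j<q$. Then
$$\frac{N-\mathcal F_j-j\kappa}2\ \ge\ \frac{\kappa+\big(N-\mathcal E_{j+1}-(j+1)\kappa\big)}2 ,\tag{3.2}$$
so $m$ is attained by a term that is not mixed. If $\mathcal N(X)\le p$, the supposition holds because $\mathcal F_j\le\mathcal N(X)\le p\le\mathcal E_{j+1}$.

(ii) For almost every $Y$, we have $\operatorname{rank}(X_I,Y_I)=\min\{\#I,\ \operatorname{rank}X_I+q\}$ for all $I$. For $j\ge1$, the condition $f(I)\ge j$ then reads $\#I\le\operatorname{rank}X_I+q-j$. Hence $\mathcal E_j=p+q-j$ and $\mathcal F_j\le p+q-j-1$, so (3.2) applies. Moreover
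$$N-\mathcal E_j-j\kappa=N-p-q+j(1-\kappa),\qquad 1\le j\le q .$$
The right side is affine in $j$, nonnegative at $j=0$, and positive at $j=q$. So $Y$ is regular. If $\kappa\ge1$, it is smallest at $j=q$, and (i) gives the formula. If $\kappa<1$, both sides of the formula equal one. □

The mixed terms cannot be dropped from (i). Take two groups of 45 bivariate observations, so that $p=q=2$, and use the bivariate Cauchy likelihood, $\kappa=30$. Let the first group consist of distinct points on a line. In the second group, let no three points be collinear and no two lie on a parallel to that line. Then $\mathcal F_0=\mathcal F_1=45$, $\mathcal E_1=46$ and $\mathcal E_2=2$. The terms of (2.3) that are not mixed are $30$, $14$, $28$ and $22.5$, while the mixed term is $7.5$. Thus exactly 8 replacements are needed, rather than 14.

The theorem carries over to outlying regressors when residuals are weighted, as proposed by He et al. (2000). Given weights $\omega_n(X)>0$ depending only on the design, the *weighted estimator* applies Definition 1 to the cases $(\omega_nx_n,\omega_ny_n)$.

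**Corollary 8** (Outliers in the regressors). *Let $Y$ be regular. Suppose that, over all designs $\overline X$ differing from $X$ in fewer than $m$ rows, the numbers $\omega_n(\overline X)\|\overline x_n\|$ are bounded, and the weights of the unchanged rows stay in a compact subset of $(0,\infty)$. Then Theorem 7 holds for the weighted estimator when whole cases $(x_n,y_n)$ may be replaced.*

For example, $\omega_n=1/(1+\|x_n\|)$ satisfies these conditions.

**Proof.** Rescaling rows changes neither $\mathcal E_j$ nor $\mathcal F_j$. The upper bounds therefore follow from Theorem 7 for the weighted data, by replacing responses only.

Let $M<m$. The contaminated design has rank $p$ because $M<d$, and the contaminated sample is regular as in Proposition 1. Since the weighted regressors are bounded, (2.4) and (2.5) hold for the weighted cases with uniform constants. Steps 1 and 2 of Proposition 1 involve only untouched cases, and we apply them without weights. For these cases $\ell(\omega_nz_n)=\ell(z_n)+O(1)$ and $\ell(\omega_ny_n)=O(1)$ uniformly. So Step 3 is unchanged, and the lower bound follows. □

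## 4. Conclusion

For one response, the explosion and implosion breakdown points of the Cauchy regression-scale estimator are now known for every design of full rank, every sample, and every nondegenerate tuning. For almost every sample, the tuning $K=N-p$ gives the highest joint breakdown point that equivariance allows, whatever the design. The same formulas hold for Student likelihoods and for each fixed loss of Miao et al. (2026).

For several responses, one boundary case remains. If $m$ is an integer attained only by mixed terms, we have not decided between $N\epsilon^*=m$ and $N\epsilon^*=m+1$. This case concerns a null set of samples and, for a given sample, finitely many tuning constants.

Our results concern global minimizers, not arbitrary roots of the estimating equations. Proposition 1 does, however, control every parameter value at which $\Delta$ is bounded above. With fewer than $m$ outliers, any algorithm that never increases $D_K$ therefore keeps its iterates in a fixed compact set, provided its starting values lie in one.
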